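\documentclass[12pt]{iopart}
\usepackage{iopams}

\begin{document}

\title[The hierarchy of information bounds from a change of variables]{The hierarchy of information bounds in steady-state feedback cooling from a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The work extracted from a feedback-cooled Brownian particle is bounded by four measures of information, which Horowitz and Sandberg showed to form a hierarchy.
We give a short proof of this hierarchy for any causal, bipartite controller, linear or not, in a steady state with a smooth positive density and finite second moments, entropy and Fisher information.
A change of variables bounds the transfer entropy from below by a quadratic functional of an arbitrary test function.
The extracted work, the entropy pumping and the information flow are then obtained by maximizing that functional over three nested sets.
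Time is never discretized, and the velocity is never conditioned on the measurement history.
For linear feedback, one further test function leads to the exact transfer entropy rate, its equality with the information flow for the Kalman-Bucy controller, and the maximum work.
\end{abstract}

\maketitle

\section{Introduction}

A Brownian particle that is measured, and pushed in response, can deliver work while in contact with a single reservoir at temperature $T$.
The price is information, and there are several ways to count it: the mutual information between trajectories, the transfer entropy~\cite{Schreiber,SagawaUeda}, the information flow~\cite{Allahverdyan,Hartich,HorowitzEsposito} and the entropy pumping~\cite{KimQian,MR2013}.
Horowitz and Sandberg~\cite{HS} compared these for a particle of velocity $v$ cooled by a controller with state $y$.
Their central result is that in the steady state, with $k_{\rm B}=1$,
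\begin{equation}\label{eq:hierarchy}
{\dot I}_{\rm traj}\ge{\dot I}_{\rm v\to y}\ge{\dot I}_{\rm flow}\ge{\dot I}_{\rm pump}\ge{\dot W}_{\rm ext}/T .
\end{equation}
For linear feedback they also evaluated each rate, the first two by means of power spectra and Bode's integral, and found that the Kalman-Bucy controller achieves ${\dot I}_{\rm flow}={\dot I}_{\rm v\to y}$.

Existing derivations treat the links of \eref{eq:hierarchy} separately.
The first is the conservation law for directed information~\cite{Massey,Hartich}.
The last two were obtained in \cite{HS} from entropy balances and coarse graining, and Dechant \emph{et al}~\cite{Dechant} have since reduced them to properties of the Fisher information.
The hard link is the second, because the transfer entropy depends on the whole measurement history.
For it, \cite{HS} refers to the data-processing argument of Hartich \emph{et al}~\cite{Hartich} for jump processes, to be applied after discretizing time; see \cite{Ito,Chetrite} for later versions.
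That argument is short on a time grid, but for a diffusion one must still control history-conditioned entropies to first order in the time step.
The alternative in continuous time is the entropy balance of the optimal filter~\cite{MayerWolf,MitterNewton,Gough}, which outside the Gaussian case needs the stochastic partial differential equation for the conditional density and the regularity of its solution.

Our aim is a proof that needs neither.
In \sref{sec:model} we set out the model and our assumptions: the controller is causal and bipartite, and the steady state is regular.
In \sref{sec:information} we prove one inequality, \eref{eq:key}, which bounds the transfer entropy from below in terms of a freely chosen test function.
The last three links of \eref{eq:hierarchy} follow together, because a supremum cannot decrease when more test functions are admitted.
In \sref{sec:linear} the same inequality yields the exact results for linear feedback, for which we only have to compute the variance of one Ornstein-Uhlenbeck process.
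Apart from It\^o calculus and elementary analysis, the only result we import is Girsanov's theorem, stated in \ref{sec:girsanov}.

\section{Feedback cooling model}\label{sec:model}

\subsection{Dynamics and trajectory probabilities}

The particle has mass $m$ and damping coefficient $\gamma$, and its velocity obeys the Langevin equation
\begin{equation}\label{eq:langevin}
\rmd v_s=b(v_s,y_s)\,\rmd s+\sqrt{2D}\,\rmd w_s,\qquad b(v,y)=-\kappa v+f(y)/m,
\end{equation}
with $\kappa=\gamma/m$ and $D=\gamma T/m^2$.
The feedback force $f$ is a continuous function of the controller state $y_s\in\mathbb{R}^d$, whose paths are right-continuous with left limits.
Inside square brackets, $v$ and $y$ stand for the trajectories $v_0^t$ and $y_0^t$ on $[0,t]$.
Angle brackets always denote averages over the true feedback process.

We need no equation of motion for the controller, only two properties.

\medskip\noindent
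(A1) \emph{Causality.} The noise $w$ is a Wiener process whose increments after time $s$ are independent of $(v_0^s,y_0^s)$.

\medskip\noindent
(A2) \emph{Bipartite structure.} The joint trajectory density factorizes as
\begin{equation}\label{eq:factor}
{\mathcal P}[v,y]=\hat{\mathcal P}[v|y,v_0]\,\hat{\mathcal P}[y|v,y_0]\,p(v_0,y_0).
\end{equation}
Here $\hat{\mathcal P}[v|y,v_0]$ is the density of the solution of \eref{eq:langevin} when $y$ is frozen, that is, treated as a given function of time.
The factor $\hat{\mathcal P}[y|v,y_0]$ is, for each $v$, a normalized density of paths starting at $y_0$.

\medskip\noindent
Densities refer to a product of fixed measures on the two path spaces, the one for $v$ being $\rmd v_0$ times the law of $v_0+\sqrt{2D}\,w$.
\Eref{eq:factor} is the factorization used in \cite{HS} to define the transfer entropy.
Both properties hold when $f$ is Lipschitz and $y$ is a diffusion with Lipschitz drift and its own independent, nondegenerate, additive noise (\ref{sec:girsanov}).
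They also allow controllers with jumps or memory.

The basic tool for such densities is Gibbs' inequality: for every normalized density ${\mathcal Q}$,
\begin{equation}\label{eq:gibbs}
\langle\ln({\mathcal P}/{\mathcal Q})\rangle\ge0 .
\end{equation}
It follows from $\ln x\ge1-1/x$, which also shows that the average is well defined in $[0,\infty]$.

\subsection{Steady state and energetics}

Our last assumption makes the averages below meaningful.

\medskip\noindent
(A3) \emph{Regular steady state.} The process is stationary, with a one-time density $p(v,y)$ that is positive and continuously differentiable in $v$. The quantities $v$, $f(y)$ and
\begin{equation}
\psi(v,y)=-\partial_v\ln p(v,y)
\end{equation}
have finite second moments, and $\ln p(v|y)$ is integrable.

\medskip\noindent
By Fubini's theorem, $\bar\psi(v)=-\partial_v\ln p(v)$ is the conditional average $\langle\psi|v\rangle$.

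We call $\phi(v,y)$ a \emph{test function} if $\phi$ and $\partial_v\phi$ are continuous, $\partial_v\phi$ is bounded and $\langle\phi^2\rangle<\infty$.
Examples are $v$ and $b$.
For a test function, $\phi p$ and $\partial_v(\phi p)$ are both integrable, so integration by parts leaves no boundary term:
\begin{equation}\label{eq:parts}
\langle\partial_v\phi\rangle=\langle\phi\,\psi\rangle .
\end{equation}
In particular $\langle v\bar\psi\rangle=\langle v\psi\rangle=1$ and $\langle b\psi\rangle=-\kappa$.

The probability current along $v$ is $J^v=bp-D\partial_vp=(b+D\psi)p$.
For smooth $\chi(v)$ of compact support, It\^o's formula, stationarity and \eref{eq:parts} give $0=\langle b\chi'+D\chi''\rangle=\int\chi'J^v\,\rmd v\,\rmd y$.
Hence $\int J^v\rmd y$ is constant in $v$, and being integrable it vanishes.
In terms of the effective feedback force $\tilde f(v)=-\langle f|v\rangle$, this reads
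\begin{equation}\label{eq:nocurrent}
\langle b+D\psi\,|\,v\rangle=0,\qquad{\rm or}\qquad \tilde f/m=D\bar\psi-\kappa v .
\end{equation}
Multiplying by $mv$ and averaging, we find the extracted power in terms of the kinetic temperature $T_{\rm kin}=m\langle v^2\rangle$,
\begin{equation}\label{eq:work}
{\dot W}_{\rm ext}=-\langle fv\rangle=\kappa\,(T-T_{\rm kin}).
\end{equation}

\section{Information}\label{sec:information}

We now go through the information measures, defined as in \cite{HS}, and compare them with the functional
\begin{equation}\label{eq:Lambda}
\Lambda[\phi]=-\kappa+2D\langle\partial_v\phi\rangle-D\langle\phi^2\rangle .
\end{equation}
Assumptions (A1)--(A3) are in force throughout.

\subsection{Transfer entropy rate}\label{sec:transfer}

The transfer entropy up to time $t$ and its rate are
\begin{equation}\label{eq:transfer}
I^t_{\rm v\to y}=\left\langle\ln\frac{\hat{\mathcal P}[y|v,y_0]}{{\mathcal P}[y|y_0]}\right\rangle,\qquad
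{\dot I}_{\rm v\to y}=\lim_{t\to\infty}\frac{I^t_{\rm v\to y}}{t}.
\end{equation}
Here we may let the test function depend on the measurement history.
Let $\phi_s(v)=\phi(v,u_s)$, where $u_s$ is any vector computed from $y_0^s$ whose paths are right-continuous with left limits.
As before, $\phi$ and $\partial_v\phi$ are continuous and $\partial_v\phi$ is bounded, and we require $\int_0^t\langle\phi_s(v_s)^2\rangle\,\rmd s<\infty$.
\emph{For every such $\phi_s$, evaluated at $v_s$, and every $t>0$,}
\begin{equation}\label{eq:key}
I^t_{\rm v\to y}\ge\int_0^t\Lambda[\phi_s]\,\rmd s .
\end{equation}

To prove this, freeze $y$ and add $2D\phi_s$ to the drift:
\begin{equation}\label{eq:aux}
\rmd v_s=\left[b(v_s,y_s)+2D\phi_s(v_s)\right]\rmd s+\sqrt{2D}\,\rmd\tilde w_s ,
\end{equation}
with $\tilde w$ a Wiener process.
By Girsanov's theorem, this auxiliary process has the trajectory density $Z\,\hat{\mathcal P}[v|y,v_0]$, where
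\begin{equation}\label{eq:Z}
\ln Z=\sqrt{2D}\int_0^t\phi_s(v_s)\,\rmd w_s-D\int_0^t\phi_s(v_s)^2\,\rmd s
\end{equation}
and $w$ is read off from the trajectories through \eref{eq:langevin}.

Next freeze the noise $\tilde w$ as well.
Then \eref{eq:aux} is an ordinary differential equation for $v_s-\sqrt{2D}\,\tilde w_s$, whose right-hand side has a bounded, continuous derivative in the unknown.
So $v_0\mapsto v_t$ is a continuously differentiable bijection of the real line.
Linearizing the equation gives its derivative $M=\partial v_t/\partial v_0$ as
\begin{equation}\label{eq:M}
\ln M=\int_0^t\left[-\kappa+2D\,\partial_v\phi_s(v_s)\right]\rmd s .
\end{equation}
Changing variables from $v_0$ to $v_t$, we have for every $y$ and $\tilde w$
\begin{equation}\label{eq:change}
\int M\,p(v_t|y_t)\,\rmd v_0=\int p(v_t|y_t)\,\rmd v_t=1 .
\end{equation}
Average this identity over $\tilde w$, and then over $y$ with weight ${\mathcal P}[y]$.
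The result says that
\begin{equation}
{\mathcal Q}[v,y]={\mathcal P}[y]\;Z\,\hat{\mathcal P}[v|y,v_0]\;M\,p(v_t|y_t)
\end{equation}
is a normalized density.
Gibbs' inequality and \eref{eq:factor} therefore give
\begin{equation}
0\le\left\langle\ln\frac{{\mathcal P}}{{\mathcal Q}}\right\rangle
=I^t_{\rm v\to y}+\left\langle\ln\frac{p(v_0|y_0)}{p(v_t|y_t)}\right\rangle-\langle\ln Z+\ln M\rangle .
\end{equation}
The middle term vanishes by stationarity, and the It\^o integral in \eref{eq:Z} has zero mean by (A1).
What is left of $\langle\ln Z+\ln M\rangle$ is $\int_0^t\Lambda[\phi_s]\,\rmd s$, which proves \eref{eq:key}.

\subsection{Information flow}\label{sec:flow}

The information flow is the rate at which the motion of $v$ erodes its mutual information with $y$,
\begin{equation}\label{eq:flowdef}
{\dot I}_{\rm flow}=-\int J^v\,\partial_v\ln\frac{p(v,y)}{p(v)p(y)}\,\rmd v\,\rmd y=\langle(b+D\psi)(\psi-\bar\psi)\rangle .
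\end{equation}
The term with $\bar\psi$ drops out by \eref{eq:nocurrent}, leaving ${\dot I}_{\rm flow}=D\langle\psi^2\rangle-\kappa$.
For a test function $\phi(v,y)$, we use \eref{eq:parts} to complete the square in \eref{eq:Lambda}:
\begin{equation}\label{eq:flow}
\Lambda[\phi]={\dot I}_{\rm flow}-D\langle(\phi-\psi)^2\rangle,\qquad{\rm so}\qquad
{\dot I}_{\rm flow}=\sup_{\phi(v,y)}\Lambda[\phi].
\end{equation}
The second statement holds because smooth functions of compact support are dense in $L^2(p)$.

\subsection{Entropy pumping}

The entropy pumping is the mean rate at which the effective feedback force contracts velocity space,
\begin{equation}
{\dot I}_{\rm pump}=\frac1m\int p(v)\,\partial_v\tilde f(v)\,\rmd v=\frac1m\langle\tilde f\,\bar\psi\rangle .
\end{equation}
The second form, obtained by parts, serves as the definition when $\tilde f$ lacks an integrable derivative.
By \eref{eq:nocurrent}, ${\dot I}_{\rm pump}=D\langle\bar\psi^2\rangle-\kappa$.
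For a test function of $v$ alone, $\psi$ may be replaced by $\bar\psi$ in \eref{eq:parts}, and the same square appears:
\begin{equation}\label{eq:pump}
\Lambda[\phi]={\dot I}_{\rm pump}-D\langle(\phi-\bar\psi)^2\rangle,\qquad{\rm so}\qquad
{\dot I}_{\rm pump}=\sup_{\phi(v)}\Lambda[\phi].
\end{equation}

\subsection{Extracted work}

For a linear test function, $\Lambda[cv]=-\kappa+2Dc-Dc^2T_{\rm kin}/m$, which is largest at $c=m/T_{\rm kin}$.
Since $mD=\kappa T$, comparison with \eref{eq:work} shows that
\begin{equation}\label{eq:linear}
\frac{{\dot W}_{\rm ext}}{T_{\rm kin}}=\sup_c\Lambda[cv],\qquad\frac{{\dot W}_{\rm ext}}{T}=\Lambda[mv/T].
\end{equation}

\subsection{Trajectory mutual information}

The remaining measure is ${\dot I}_{\rm traj}=\lim_{t\to\infty}I(v_0^t;y_0^t)/t$, and for it we keep the usual argument~\cite{Massey,Hartich,HS}.
By \eref{eq:factor},
\begin{equation}\label{eq:traj}
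I(v_0^t;y_0^t)=\left\langle\ln\frac{{\mathcal P}[v,y]}{{\mathcal P}[v]{\mathcal P}[y]}\right\rangle
=I^t_{\rm v\to y}+I^t_{\rm y\to v}+I(v_0;y_0),
\end{equation}
where $I^t_{\rm y\to v}$ is \eref{eq:transfer} with $v$ and $y$ exchanged.
Each term on the right is nonnegative by \eref{eq:gibbs}.
For $I^t_{\rm y\to v}$, for instance, take ${\mathcal Q}={\mathcal P}[v|v_0]\,\hat{\mathcal P}[y|v,y_0]\,p(v_0,y_0)$.

\subsection{Discussion}

\subsubsection{The hierarchy.}
The sets of test functions in \eref{eq:flow}, \eref{eq:pump} and \eref{eq:linear} are nested,
\begin{equation}
\{\phi(v,y)\}\supset\{\phi(v)\}\supset\{cv\}\supset\{mv/T\},
\end{equation}
and on the largest of them \eref{eq:key}, with $u_s=y_s$, gives $\Lambda[\phi]\le I^t_{\rm v\to y}/t$.
Together with \eref{eq:traj}, this proves the main result.

\medskip\noindent
{\bf Theorem.} \emph{For the dynamics \eref{eq:langevin} with any controller satisfying (A1)--(A3), and for every $t>0$,}
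\begin{equation}\label{eq:main}
\frac{I(v_0^t;y_0^t)}{t}\ge\frac{I^t_{\rm v\to y}}{t}\ge{\dot I}_{\rm flow}\ge{\dot I}_{\rm pump}
\ge\frac{{\dot W}_{\rm ext}}{T_{\rm kin}}\ge\frac{{\dot W}_{\rm ext}}{T}.
\end{equation}

\noindent
Letting $t\to\infty$ gives \eref{eq:hierarchy}, with lower limits should the first two rates fail to exist.
No restriction to the cooling regime is needed.

\subsubsection{Other drifts.}
The first two inequalities in \eref{eq:main} do not rely on linear friction.
If $b(v,y)$ is any test function, their proofs stand with $-\kappa$ replaced by $\partial_vb$ in \eref{eq:M} and by $\langle\partial_vb\rangle$ elsewhere.
For a vector $v$, the proof of \eref{eq:key} is also unchanged, with $\partial_v$ read as a divergence and $M$ as a Jacobian determinant.
The marginal current then need not vanish, and \eref{eq:flow} holds provided the entropy rate ${\dot S}(v)=\langle(b+D\psi)\cdot\bar\psi\rangle$ is zero, which is the steady-state condition used in \cite{HS}.

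\subsubsection{Relation to earlier work.}
To our knowledge, the bound \eref{eq:key} with a history-dependent test function and its proof through \eref{eq:change} are new, but they have close relatives.
The formulae ${\dot I}_{\rm flow}=D\langle\psi^2\rangle-\kappa$ and ${\dot I}_{\rm pump}=D\langle\bar\psi^2\rangle-\kappa$, and the general bound involving $T_{\rm kin}$, are in \cite{Dechant}.
The corresponding Fisher information conditioned on the entire history appears in filtering theory~\cite{MayerWolf,MitterNewton,Gough}.
Test functions of $v$ alone reproduce, for our dynamics, the passive entropy rate bound of Leighton \emph{et al}~\cite{Leighton}, while $\phi=0$ amounts to the volume counting behind the data-rate theorem~\cite{Tatikonda}.

Auxiliary dynamics like \eref{eq:aux} are familiar from fluctuation theorems.
The choice $\phi=mv/T$ flips the sign of the friction, as in \cite{MR2014,RH}, and \cite{RH} also modifies a force by a gradient of $\ln p$.
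The gap between transfer entropy and information flow has been described through time reversal in \cite{Ito,Chetrite}.
Finally, $\Lambda$ is, up to constants, the score-matching objective of Hyv\"arinen~\cite{Hyvarinen}, and a variational bound of the same form without feedback is used for diffusion-based generative models~\cite{Huang}.

\section{Linear feedback and the Kalman-Bucy filter}\label{sec:linear}

We turn to the exact results of \cite{HS}, which concern the linear controller of Munakata and Rosinberg~\cite{MR2013},
\begin{equation}\label{eq:controller}
f(y)=-ay,\qquad\tau\,\rmd y_s=(v_s-y_s)\,\rmd s+\sigma\,\rmd z_s .
\end{equation}
Here $z$ is a Wiener process independent of $w$, and $\tau,\sigma>0$.
For $a>-\gamma$ the drift matrix has negative trace and positive determinant.
There is then a centred Gaussian steady state with nondegenerate covariance matrix $\bSigma$, and (A1)--(A3) hold.
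Since $\langle\psi^2\rangle=\langle y^2\rangle/|\bSigma|$ and $\langle\bar\psi^2\rangle=1/\langle v^2\rangle$, we have at once
\begin{equation}
{\dot I}_{\rm flow}=\frac{\gamma}{m}\left(\frac{T}{m}\frac{\langle y^2\rangle}{|\bSigma|}-1\right),\qquad
{\dot I}_{\rm pump}=\frac{\gamma}{m}\left(\frac{T}{T_{\rm kin}}-1\right).
\end{equation}

\subsection{Transfer entropy rate}

We trap the transfer entropy between two bounds that meet.
Let $k$ be the positive root of
\begin{equation}\label{eq:k}
\sigma^2k(k+2\kappa)=2D .
\end{equation}
From the measurement record we form the estimate $\hat v_s=k\tau y_s+r_s$, where $r_0=0$ and
\begin{equation}\label{eq:r}
\dot r_s=-(\kappa+k)\,r_s+\delta\,y_s,\qquad\delta=k\,[1-(\kappa+k)\tau]-a/m .
\end{equation}
Writing $\epsilon_s=v_s-\hat v_s$ for its error and substituting \eref{eq:langevin} and \eref{eq:controller}, we get
\begin{eqnarray}
\rmd\hat v_s=(-\kappa\hat v_s-ay_s/m+k\epsilon_s)\,\rmd s+k\sigma\,\rmd z_s,\label{eq:filter}\\
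\rmd\epsilon_s=-(\kappa+k)\,\epsilon_s\,\rmd s+\sqrt{2D}\,\rmd w_s-k\sigma\,\rmd z_s .
\end{eqnarray}
\Eref{eq:filter} is the Kalman-Bucy filter, although we shall not use its optimality.
The error is an Ornstein-Uhlenbeck process, so as $s\to\infty$
\begin{equation}\label{eq:E}
\langle\epsilon_s^2\rangle\to{\mathcal E}=\frac{2D+k^2\sigma^2}{2(\kappa+k)}=\sigma^2k .
\end{equation}

For the lower bound, take $\phi_s(v)=(v-\hat v_s)/{\mathcal E}$ in \eref{eq:key}.
By \eref{eq:E} and \eref{eq:k},
\begin{equation}\label{eq:lower}
\Lambda[\phi_s]=-\kappa+\frac{2D}{{\mathcal E}}-\frac{D\langle\epsilon_s^2\rangle}{{\mathcal E}^2}\;\to\;\frac{D}{{\mathcal E}}-\kappa=\frac k2 .
\end{equation}

The upper bound is the easy half of the relation between information and estimation error~\cite{Duncan,Kadota}.
Let ${\mathcal R}[y|y_0]$ be the trajectory density generated by \eref{eq:controller} with $v_s$ replaced by $\hat v_s$.
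It does not depend on $v$, because $\hat v_s$ is a linear functional of $y_0^s$.
Gibbs' inequality allows us to put ${\mathcal R}[y|y_0]$ in place of ${\mathcal P}[y|y_0]$ in \eref{eq:transfer}, and Girsanov's theorem evaluates the result:
\begin{equation}\label{eq:upper}
\fl I^t_{\rm v\to y}\le\left\langle\ln\frac{\hat{\mathcal P}[y|v,y_0]}{{\mathcal R}[y|y_0]}\right\rangle
=\left\langle\frac1\sigma\int_0^t\epsilon_s\,\rmd z_s+\frac1{2\sigma^2}\int_0^t\epsilon_s^2\,\rmd s\right\rangle
=\int_0^t\frac{\langle\epsilon_s^2\rangle}{2\sigma^2}\,\rmd s .
\end{equation}
This integrand also tends to $k/2$.
Hence the rate exists and equals
\begin{equation}\label{eq:exact}
{\dot I}_{\rm v\to y}=\frac k2=\frac{\gamma}{2m}\left(\sqrt{1+\frac{2T}{\gamma\sigma^2}}-1\right).
\end{equation}

The opposite direction needs no new calculation.
For $a\ne0$, the pair $(y,-\gamma v/a)$ obeys equations of the same form as $(v,y)$, with $\kappa$, $2D$ and $\sigma^2$ replaced by $1/\tau$, $\sigma^2/\tau^2$ and $2\gamma T/a^2$.
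Therefore
\begin{equation}
{\dot I}_{\rm y\to v}=\frac1{2\tau}\left(\sqrt{1+\frac{a^2\sigma^2}{2\gamma T}}-1\right).
\end{equation}
For $a=0$ both sides vanish, since then $\hat{\mathcal P}[v|y,v_0]={\mathcal P}[v|v_0]$.
By \eref{eq:traj}, ${\dot I}_{\rm traj}$ is the sum of these two rates.

\subsection{Information flow}

With $K=mk$, the Kalman-Bucy controllers of \cite{HS} are those with
\begin{equation}\label{eq:KB}
a=\frac{GK}{\gamma+K+G},\qquad\tau=\frac{m}{\gamma+K+G},\qquad G\ge0 .
\end{equation}
For these values $\delta=0$ in \eref{eq:r}, so $\hat v_s=k\tau y_s$.
The test function in \eref{eq:lower} then depends only on the present values of $v$ and $y$, and $\Lambda[\phi_s]=k/2$ at all times by stationarity.
It thus competes in the supremum \eref{eq:flow}, giving ${\dot I}_{\rm flow}\ge k/2$.
With \eref{eq:main} and \eref{eq:exact}, we conclude that for every $G\ge0$
\begin{equation}
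{\dot I}_{\rm flow}={\dot I}_{\rm v\to y}.
\end{equation}

\subsection{Maximum work}

The hierarchy contains ${\dot W}_{\rm ext}\le T_{\rm kin}{\dot I}_{\rm v\to y}$.
By \eref{eq:work} and \eref{eq:lower}, this reads $mD/T_{\rm kin}-\kappa\le D/{\mathcal E}-\kappa$.
Thus, for all $a>-\gamma$ and $\tau>0$,
\begin{equation}\label{eq:max}
T_{\rm kin}\ge m{\mathcal E},\qquad{\dot W}_{\rm ext}\le\kappa\,(T-m{\mathcal E})=m{\mathcal E}\,{\dot I}_{\rm v\to y}.
\end{equation}

These bounds are approached along \eref{eq:KB} as $G\to\infty$, that is, as $a\to K$ and $\tau\to0$.
Indeed, there $ay=G\hat v$ and $\langle\epsilon^2\rangle={\mathcal E}$, so stationarity of $\langle\hat v^2\rangle$ in \eref{eq:filter} requires
\begin{equation}
2(\kappa+G/m)\langle\hat v^2\rangle=2k\langle\hat v\epsilon\rangle+k^2\sigma^2\le k\langle\hat v^2\rangle+k{\mathcal E}+k^2\sigma^2 .
\end{equation}
Hence $\langle\hat v^2\rangle\to0$ and $T_{\rm kin}=m\langle(\hat v+\epsilon)^2\rangle\to m{\mathcal E}$.
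This recovers ${\dot W}^{\rm max}_{\rm ext}=T_{\rm kin}{\dot I}_{\rm v\to y}$, with $T_{\rm kin}$ at its limiting value~\cite{HS,Sandberg}.

\section{Summary}

For a causal, bipartite controller in a regular steady state, the transfer entropy rate dominates a single quadratic functional, as a consequence of one change of variables and Gibbs' inequality.
The lower members of the hierarchy differ only in what the test function may depend on.
The information flow allows the velocity and the controller state, the entropy pumping allows the velocity alone, and the extracted work allows only a multiple of it.
For linear feedback the transfer entropy rate is reached by the rescaled error of the Kalman-Bucy estimate, so it coincides with the information flow when the controller stores that estimate.
The exact rates follow without power spectra, Bode's integral, the solution for the covariance matrix or the separation principle.

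\appendix

\section{Girsanov's theorem}\label{sec:girsanov}

We use the theorem in the following standard form~\cite[section 3.5]{KS}.
Let $\beta_s$ and $\theta_s$ be measurable functionals of a continuous path $x_0^s$.
Suppose that, uniformly in $s\le t$, they are Lipschitz in the supremum norm and bounded at the zero path.
Let $x$ solve $\rmd x_s=\beta_s\,\rmd s+c\,\rmd w_s$, with $c$ a constant invertible matrix.
Then the law of the solution with drift $\beta_s+c\,\theta_s$ and the same initial point is equivalent to the law of $x$, with density
\begin{equation}\label{eq:girsanov}
\exp\left(\int_0^t\theta_s\cdot\rmd w_s-\frac12\int_0^t|\theta_s|^2\,\rmd s\right).
\end{equation}

In \eref{eq:Z} we take $x=v$, $c=\sqrt{2D}$ and $\theta_s=\sqrt{2D}\,\phi_s$, with $y$ frozen.
In \eref{eq:upper} we take $x=y$, $c=\sigma/\tau$ and $\theta_s=-\epsilon_s/\sigma$, with $v$ frozen.
The hypotheses hold because the frozen paths, and those of $u$, are bounded on $[0,t]$.
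By \eref{eq:factor}, the true law is absolutely continuous with respect to the law in which one trajectory is drawn first and then frozen.
Each It\^o integral is a limit in probability of the same Riemann sums under both laws, and so is the same random variable.

Finally, let $\rmd y_s=g(v_s,y_s)\,\rmd s+\Gamma\,\rmd z_s$, with $f$ and $g$ Lipschitz, $\Gamma$ constant and invertible, and $w$, $z$ and $(v_0,y_0)$ independent.
Then (A1) is immediate.
Relative to the driftless motion of $(v,y)$, the density \eref{eq:girsanov} is a product of one factor for each noise.
Each factor is the density of that coordinate with the other one frozen, which is (A2).

\end{document}
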